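# No Dichotomy for 2-Constraint Forbidden CSP Patterns of Large Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

Forbidding a pattern defines a class of instances of the constraint satisfaction problem (CSP). Cooper and Escamocher proved a dichotomy for binary patterns on two constraints, and proposed $k$-ary constraints as a direction in which to generalise their tractable classes. We show that, unless $\mathsf P=\mathsf{NP}$, the dichotomy does not extend to all arities. For every sufficiently large fixed $k$, we construct a single $k$-ary pattern on two constraints whose class is neither polynomial-time solvable nor NP-hard, provided that $\mathsf P\ne\mathsf{NP}$. This holds for unbounded domains and for domains of size at most three. The pattern carries no ordering or other added structure, although it has mergeable points. Over bounded domains, two is the smallest number of constraints for which this can happen.

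## 1 Introduction

An instance of the CSP asks for an assignment of values to variables that satisfies a collection of constraints. The problem is NP-complete, and one way to obtain tractable cases is to prohibit a small configuration of allowed and disallowed tuples, called a pattern.

Cohen, Cooper, Creed, Marx and Salamon [6] developed this framework and classified the binary patterns that contain only disallowed pairs. Cooper and Escamocher [7, 8] classified the irreducible binary patterns on at most two constraints. Each of these is tractable or NP-complete, and the tractable ones reduce to one of six patterns $T_1,\dots,T_5,2I$. They presented this as a step towards classifying all patterns, and listed $k$-ary constraints among the generalisations to be studied. Later work has examined the patterns solved by local consistency [5].

This paper gives a limit to that programme. We begin with the $k$-ary versions of the definitions in [7]. Throughout, $k$ is a constant.

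**Definition 1.** A *$k$-ary pattern* consists of:

- a finite set of *variables*;
- a finite set of *points*, each belonging to one variable;
- a set of *tuples*, each made of $k$ points of distinct variables and labelled *positive* or *negative*.

The *scope* of a tuple is its set of variables. A *constraint* is the set of all tuples with a given scope. In a forbidden pattern, we assume that every variable has a point and every point lies in a tuple.

**Definition 2.** An *instance* is a pattern in which every possible tuple is labelled, so that every set of $k$ variables is a scope. The points of a variable form its *domain* and are also called its *values*. We write $R_S$ for the set of positive tuples with scope $S$. A *partial solution* on a set $U$ of variables chooses one value for each variable of $U$, so that its restriction to every scope $S\subseteq U$ belongs to $R_S$. A *solution* is a partial solution on all variables.

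**Definition 3.** A pattern $P$ *occurs* in an instance if its variables can be mapped injectively to variables of the instance, and its points to values of the corresponding variables, so that the label of every tuple is preserved. Different points may have the same image.

For $k=2$ this is the notion obtained in [7] by extension and merging.

**Notation.** $\mathrm{CSP}(\overline P)$ is the class of instances in which $P$ does not occur. $\mathrm{CSP}_d(\overline P)$ is the subclass with domains of size at most $d$. Both classes can be recognised in polynomial time, and we identify each with the language of its solvable instances. The pattern $P$ is *tractable* if $\mathrm{CSP}(\overline P)\in\mathsf P$.

Our main result, Theorem 1, is as follows. If $\mathsf P\neq\mathsf{NP}$, then for every sufficiently large $k$ there is a $k$-ary pattern $P$ on two constraints such that $\mathrm{CSP}(\overline P)$ and $\mathrm{CSP}_3(\overline P)$ are neither in $\mathsf P$ nor NP-hard. Lemma 4 shows that a pattern on one constraint cannot behave in this way over bounded domains.

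The result has two restrictions. The arity is a large constant, which we do not try to minimise. Also, the case analysis of [7, 8] concerns patterns in which no two points can be merged, whereas our pattern has mergeable points.

Problems of intermediate complexity go back to Ladner [16], whose diagonalisation we use. Feder and Vardi [10] found such problems in fragments of SNP by encoding computations in forbidden substructures. Bodirsky and Grohe [2] found them among CSPs with infinite templates or with structural restrictions. To our knowledge, none was known for a class defined by one forbidden CSP pattern.

The difficulty is that such a class is closed under deleting variables and values, so any encoded information must survive these operations. Moreover, all requirements must be expressed by one pattern, which sees only two constraints.

We store information in the redundancy of a $k$-ary instance. An equality $x=y$ between Boolean variables can be enforced by imposing $x\le y$ in some scopes and $x\ge y$ in others. Along a path of equalities, a scope can spell a word through these choices without affecting the solutions. The first constraint of our pattern reads the words, and the second makes different scopes agree about their meaning. The words describe a computation, which controls the treewidth of the instance.

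Values of distinct variables are *supported* in a scope $S$ if some tuple of $R_S$ contains all of them. Two variables are *dependent* in $S$ if some pair of their values is unsupported in $S$. For assignments $u,v$ and a set $A$ of variables, the *mixture* $u\oplus_A v$ equals $v$ on $A$ and $u$ elsewhere.

## 2 Preprocessing operations on CSP instances

In contrast to [7], we create single-valued variables rather than eliminate them.

**Definition 4.** An instance is *prepared* if:

- it has a designated set $W$ of $3k$ variables with one value each, called *dummies*;
- its domains are non-empty, and each value extends to a partial solution on every set of at most $2k$ variables containing its own variable.

**Lemma 1.** *If the prepared instances of $\mathrm{CSP}(\overline P)$ can be solved in polynomial time, then $P$ is tractable.*

*Proof.* Instances with fewer than $3k$ variables are solved by enumeration. Otherwise, choose $W$ and branch over its polynomially many assignments. In each branch, repeatedly delete values that violate the extension condition, and reject the branch if a domain becomes empty. No solution of the branch is lost, and deleting values cannot introduce $P$. ∎

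Fix an integer $t$ with $3\le t\le k/4$. Its value is chosen in Section 5. A scope of a prepared instance is *light* if it has at most $t$ non-dummy variables.

If $T$ is a set of $t$ variables of a scope $S$, we can *pad* $T$ by adding $k-t$ dummies from outside $S$. The result is a light scope that meets $S$ exactly in $T$.

**Lemma 2.** *Let $S,S'$ be light scopes, possibly equal, and let $X\subseteq S\cap S'$ be a set of non-dummy variables. There is a scope, called a bridge, whose non-dummy variables are exactly $X$ and which meets each of $S,S'$ in exactly $t$ variables.*

*Proof.* Put $m=t-|X|$ and $j=\min(m,|S\cap S'\cap W|)$. Take $X$, together with $j$ dummies of $S\cap S'$ and $m-j$ dummies from each of $S\setminus S'$ and $S'\setminus S$. These exist because a light scope has at least $3t$ dummies. We have used at most $2t$ variables. Complete the scope from $W\setminus(S\cup S')$, which has at least $k$ elements. ∎

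## 3 Reduction of several rules to one pattern

The variables of our pattern are the *positions* $1,\dots,2k-t$. Its two scopes are
$$\{1,\dots,k\}\qquad\text{and}\qquad\{1,\dots,t\}\cup\{k+1,\dots,2k-t\}.$$
A *placement* is an injection from the positions to the variables of an instance. Given a placement, we identify positions with their images and call the two scopes $S_1$ and $S_2$.

**Definition 5.** A *gadget* on a non-empty set $Y\subseteq\{3,\dots,t\}$ consists of:

- points at the positions of $Y$;
- *positive rows* and *negative rows*, where a row has one point at each position of $Y$;
- *links*, which are pairs of points at different positions.

There is at least one negative row, and every point lies in a positive row.

At a given placement, the gadget *holds with background* $b\in R_{S_1}$ if its points can be mapped to values so that:

- overwriting $b$ by a positive row gives a tuple in $R_{S_1}$;
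- overwriting $b$ by a negative row gives a tuple outside $R_{S_1}$;
- every link is supported in $S_2$.

**Definition 6.** A *clause* is a non-empty set of gadgets on pairwise disjoint sets of positions. A *rule* is a non-empty set of clauses, and its *block* is the set of positions it uses. A *system* is a finite non-empty set of rules with pairwise disjoint blocks.

A rule *fires* at a placement if each of its clauses contains a gadget that holds with a background $b$ satisfying the following requirement. Whenever two positions are linked by another gadget of that clause, or by a gadget of another rule, the two values of $b$ at those positions are supported in $S_2$.

In a prepared instance, any pair of dummies is supported. We will usually place all positions of $\{1,\dots,t\}$ outside the relevant block on dummies. The links of other rules then need no checking.

We now associate one pattern with a system. The construction is a form of direct product, in the spirit of the elimination of disjunctions from conjunctive queries [11].

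Select one clause from each rule, and let $F_1,\dots,F_s$ be the gadgets of the selected clauses. They use disjoint sets of positions. Let $Q$ consist of their points, together with one point at each remaining position of $\{1,\dots,k\}$. A tuple of points of $Q$ on $\{1,\dots,k\}$ is a *positive combination* if it restricts to a positive row of every $F_i$. It is a *negative combination* if it restricts to a negative row of every $F_i$.

The *piece* of this selection consists of two copies $Q^0,Q^1$ of $Q$ and the following tuples:

1. every positive combination, in either copy, labelled positive;
2. $n^0\oplus_Z n^1$, labelled negative, for every negative combination $n$ and every $Z\subseteq\{1,\dots,k\}$ containing exactly one of the positions $1,2$;
3. for every link in either copy, a positive tuple on the second scope, made of the link and $k-2$ new points.

The *pattern of the system* is the union of the pieces of all selections. The pieces share their variables but have no points in common. If the system has a link, this pattern has exactly two constraints.

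**Lemma 3.** *The pattern of a system occurs at a placement in each of the following cases.*

*(a) There are $u,v\in R_{S_1}$ such that $u\oplus_Z v\notin R_{S_1}$ whenever $Z$ contains exactly one of the positions $1,2$, and the restrictions of $u$ and of $v$ to $\{3,\dots,t\}$ are each supported in $S_2$.*

*(b) Some rule fires.*

*Proof.* The pieces can be mapped independently. In case (a), send all points of $Q^0$ to the values of $u$ and all points of $Q^1$ to the values of $v$.

In case (b), the selection includes a clause of the firing rule. Take the gadget $F$ and background $b$ supplied for this clause by Definition 6. In both copies, map the points of $F$ as in Definition 5 and all other points to the values of $b$.

In both cases, the tuples on the first scope keep their labels and all links are supported in $S_2$. Map the new points of each link to a tuple that supports it. ∎

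We use the following gadgets.

- $\mathrm{Dep}_Y(x,z)$, for distinct $x,z\in Y$, has points $\sigma_p,\tau_p$ at each $p\in Y$. Its positive rows are $\sigma$ and $\tau$. Its negative rows are all rows containing both $\tau_x$ and $\sigma_z$.
- $\mathrm{Edge}(x,y)$ is $\mathrm{Dep}_{\{x,y\}}(x,y)$.
- $\mathrm{Van}(x,y)$ is $\mathrm{Edge}(x,y)$ with all four possible links. It detects a dependence that vanishes in the second scope.
- $\mathrm{Ind}^1(x,y,z)$ and $\mathrm{Ind}^2(x,y,z)$ both have the positive rows
$$(a,e,f),\quad(a',*,*),\quad(e',f',c),\quad(*,*,c')$$
and the negative rows $(a',e,f)$ and $(e',f',c')$. Each $*$ denotes a new point. In addition, for every $\alpha\in\{a,a'\}$ and $\gamma\in\{c,c'\}$, the gadget $\mathrm{Ind}^1$ has a positive row $(\alpha,*,\gamma)$, and $\mathrm{Ind}^2$ has the link $\{\alpha,\gamma\}$.

## 4 One-constraint patterns

For one constraint and bounded domains, a dichotomy follows from two known results.

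- If a finite constraint language $\Lambda$ contains all unary relations on its domain, then $\mathrm{CSP}(\Lambda)$ is in $\mathsf P$ or NP-complete (Bulatov [4]).
- For finite $\Lambda$, the problem $\mathrm{CSP}(\Lambda)$ reduces in polynomial time to its instances of girth greater than two (Kun [15]). In these instances no constraint repeats a variable, and two constraints share at most one variable.

**Lemma 4.** *For every $k$-ary pattern $P$ on one constraint and every $d$, the problem $\mathrm{CSP}_d(\overline P)$ is in $\mathsf P$ or NP-complete.*

*Proof.* If $P$ has no negative tuple, it occurs in every solvable instance with at least $k$ variables, and the problem is trivial. Assume that $P$ has a negative tuple.

Let $\Lambda$ contain all unary relations on $\{1,\dots,d\}$. Add every relation $R\subseteq D_1\times\dots\times D_k$, where $D_i\subseteq\{1,\dots,d\}$, for which $P$ does not occur in the $k$-variable instance with domains $D_i$ and relation $R$. Every instance of $\mathrm{CSP}_d(\overline P)$ is an instance of $\mathrm{CSP}(\Lambda)$. So we are done if $\mathrm{CSP}(\Lambda)\in\mathsf P$.

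Otherwise, $\mathrm{CSP}(\Lambda)$ is NP-complete on instances of girth greater than two. Given such an instance, restrict each domain according to the unary constraints and the sets $D_i$ of the incident $k$-ary constraints. Allow all tuples on unused scopes. The result is equivalent to the given instance. The pattern $P$ does not occur on a used scope by the choice of $\Lambda$, and does not occur on an unused scope because it has a negative tuple. ∎

## 5 Two-constraint patterns

In each of $T_1,\dots,T_5,2I$, both constraints contain a negative tuple. From arity four onwards, every pattern of this kind is hard.

**Lemma 5.** *Let $k\ge4$, and let $P$ have two constraints, each containing a negative tuple. Then $\mathrm{CSP}_3(\overline P)$ is NP-complete.*

*Proof.* Take an instance of 3-colouring. Extend each disequality to arity $k$ by adding $k-2$ single-valued variables, and allow all tuples on other scopes. If the scopes of $P$ share at least two variables, use new added variables for each edge. Otherwise, use the same added variables for every edge. In either case, no two scopes with negative tuples overlap in the number of variables required by $P$. ∎

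This explains why the second constraint in Section 3 is purely positive.

**Theorem 1.** *There are an integer $k_0$ and a computable sequence $(P_k)_{k\ge k_0}$, where $P_k$ is a $k$-ary pattern on two constraints, with the following property. If $\mathsf P\ne\mathsf{NP}$, then $\mathrm{CSP}(\overline{P_k})$ is neither in $\mathsf P$ nor NP-hard, even under polynomial-time Turing reductions. The same holds for $\mathrm{CSP}_d(\overline{P_k})$ for every $d\ge3$.*

The patterns are built from counter programs [17]. Such a program has finitely many states, $m$ counters and a finite set of transitions between states. A transition performs one of three operations:

- $\mathrm{inc}_i$ increments counter $i$;
- $\mathrm{dec}_i$ decrements counter $i$, and is enabled only when that counter is positive;
- $\mathrm{zero}_i$ changes no counter, and is enabled only when counter $i$ is zero.

We require exactly one transition to be enabled in every configuration. The program starts in an initial state with all counters zero, and runs forever. Each transition is designated *loud* or *silent*.

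**Proposition 1.** *From a counter program $M$ one can compute an integer $k_M$ and, for each $k\ge k_M$, a $k$-ary pattern $P_{M,k}$ on two constraints such that:*

1. *if all but finitely many steps of $M$ are loud, then $\mathrm{CSP}_3(\overline{P_{M,k}})$ is NP-complete;*
2. *if only finitely many steps of $M$ are loud, then $P_{M,k}$ is tractable.*

*Proof of Theorem 1.* Consider a program $M$ that has access to its own description and goes through all pairs $(j,k)$ with $j\ge1$ and $k\ge k_M$. For each pair it performs two exhaustive searches.

- Using only loud transitions, it searches for an input on which the $j$-th clocked polynomial-time machine disagrees with $\mathrm{CSP}_3(\overline{P_{M,k}})$.
- Using only silent transitions, it searches for an input on which the $j$-th clocked polynomial-time oracle machine, with oracle $\mathrm{CSP}(\overline{P_{M,k}})$, disagrees with SAT.

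The self-reference is obtained in the usual way. Let $M_x$ be program number $x$ preceded by $x$ increments of its first counter. Write a program which, given $x$ in that counter, performs the searches for $M_x$. If $x$ is the number of this program, then $M=M_x$ is as required. Put $k_0=k_M$ and $P_k=P_{M,k}$.

If a loud search never ends, then $\mathrm{CSP}_3(\overline{P_k})$ has a polynomial-time algorithm and is NP-complete by Proposition 1(1). If a silent search never ends, then SAT reduces to $\mathrm{CSP}(\overline{P_k})$, which is in $\mathsf P$ by Proposition 1(2). Either case gives $\mathsf P=\mathsf{NP}$.

So, if $\mathsf P\ne\mathsf{NP}$, every search ends. Hence $\mathrm{CSP}_3(\overline{P_k})\notin\mathsf P$ and $\mathrm{CSP}(\overline{P_k})$ is not NP-hard. The theorem follows, since $\mathrm{CSP}_3(\overline{P_k})$ reduces to $\mathrm{CSP}_d(\overline{P_k})$, which reduces to $\mathrm{CSP}(\overline{P_k})$. ∎

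The rest of this section proves Proposition 1.

### Description of computations

A *cell* consists of a transition of $M$, two Boolean flags *first* and *last*, and $r=2m+5$ integers
$$o,\quad p,p',\quad g,g',\quad c_i,c_i'\quad(1\le i\le m),$$
called its *names*. Informally, $o$ identifies a copy of the computation, $p$ is the time, $g$ counts loud steps and the $c_i$ are the counters. Primed names refer to the moment after the step.

The *type* of a cell, or of an ordered pair of cells, specifies the transitions, the flags and the outcomes of all comparisons between the names. The number of types depends only on $M$.

A cell $D$ *follows* a cell $C$ if all of the following hold:

- $C$ is not last and $D$ is not first;
- the transition of $D$ starts in the state where that of $C$ ends;
- $o(D)=o(C)$, $p(D)=p'(C)$, $g(D)=g'(C)$ and $c_i(D)=c_i'(C)$ for all $i$.

A *run* is a sequence of cells from a first cell to a last cell, in which each cell follows the previous one.

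A family of cells is *legal* if any two members $C,D$, possibly the same, satisfy these conditions.

- **(L1)** In $C$ we have $p<p'$. Also $g'=g$ if its transition is silent, and $c_i'=c_i$ unless its operation is $\mathrm{inc}_i$ or $\mathrm{dec}_i$. The operation $\mathrm{zero}_i$ requires $c_i=o$, and $\mathrm{dec}_i$ requires $c_i\ne o$.
- **(L2)** If $C$ is first, its transition leaves the initial state and $p=c_1=\dots=c_m=o$ in $C$.
- **(L3)** Suppose that $o(C)=o(D)$. If $C$ performs $\mathrm{inc}_i$ and $c_i(C)=p(D)$, then $c_i'(C)=p'(D)$. If $C$ performs $\mathrm{dec}_i$ and $c_i(C)=p'(D)$, then $c_i'(C)=p(D)$.
- **(L4)** We do not have $g(C)<o(D)<g'(C)$. If $C$ is first, then $g(C)<o(D)$. If $C$ is last, then $o(D)<g'(C)$.
- **(L5)** If $C,D$ are distinct members and both are first, then $o(C)\ne o(D)$.

Both following and legality depend only on the types of cells and pairs of cells.

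**Lemma 6.** *(a) If a legal family contains $h\ge1$ runs with distinct first cells, then $M$ makes at least $h$ loud steps.*

*(b) If the first $n$ steps of $M$ include $h+1$ loud steps, then a legal family consisting of $h$ runs of $n$ cells can be built in time polynomial in $n$.*

*Proof.* (a) Take one run $C_0,\dots,C_{n-1}$. Its time names form a sequence $p_0<\dots<p_n$ with $p_0=o$. Let $v_i(j)\le j$ be the value of counter $i$ after $j$ steps of $M$.

By induction on $j$, the cell $C_j$ starts in the state reached by $M$ after $j$ steps, and $c_i(C_j)=p_{v_i(j)}$. Indeed, (L2) gives the base case. Given the claim for $j$, condition (L1) shows that the transition of $C_j$ is the enabled one. Condition (L3) then gives the correct update, using $D=C_{v_i(j)}$ for an increment and $D=C_{v_i(j)-1}$ for a decrement.

By (L5), the family has at least $h$ distinct values of $o$. By (L4), the $g$-names of the run start below all these values, end above them, and cannot jump upwards over any of them. So $g$ changes at least $h$ times, and each change is a loud step.

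(b) In run number $a\in\{1,\dots,h\}$, use the first $n$ transitions of $M$. After $j$ steps, put $o=a$, $p=a+j$ and $c_i=a+v_i(j)$, and let $g$ be the number of loud steps so far. All the conditions hold. ∎

### Construction of the pattern

Encode each cell with names in $\{0,\dots,rk-1\}$ as a binary string of one fixed length $O(\log k)$. Replace each $0$ by $01$ and each $1$ by $10$, then add the prefix $11$ and the suffix $01$. Call the resulting words *valid*, and let $\lambda=O(\log k)$ be their length.

We order words coordinatewise. All valid words have the same number of ones, so none is strictly above another. The reverse of a valid word starts with $10$, so it is not above or equal to any valid word.

Put $\ell=6\lambda-1$. A *segment* is a directed path with $\ell$ vertices. Its *sites* are the vertices numbered $3,9,\dots,6\lambda-3$, so bits assigned to its sites spell a word of length $\lambda$. Reversing a segment preserves its set of sites.

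Most of our rules are *path rules*. The block of a path rule is arranged into one or two disjoint paths, and the rule contains the clause $\{\mathrm{Edge}(x,y)\}$ for each edge of these paths. For an inner vertex $y$ with neighbours $x,z$, write
$$\mathrm{One}(y)=\mathrm{Dep}_{\{x,y,z\}}(x,z),\qquad \mathrm{Zero}^i(y)=\mathrm{Ind}^i(x,y,z).$$
The intended meaning is that the bit of $y$ in a scope is $1$ when $x$ and $z$ are dependent there.

The other clauses of a path rule come from *conditions* $(J,\mathcal B,i)$, read as "the bits on $J$ in $S_i$ form a word of $\mathcal B$". Here $J$ is a set of inner vertices at pairwise distance at least six, $\mathcal B\subseteq\{0,1\}^J$, and $i\in\{1,2\}$.

- If $i=1$, then for each partial assignment $\pi$ of bits to $J$ with no extension in $\mathcal B$, we include the clause
$$\{\mathrm{Zero}^1(y):\pi(y)=1\}\cup\{\mathrm{One}(y):\pi(y)=0\}.$$
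- If $i=2$, we require $\mathcal B$ to be closed downwards. For each $J'\subseteq J$ such that no word of $\mathcal B$ is $1$ throughout $J'$, we include the clause $\{\mathrm{Zero}^2(y):y\in J'\}$.

A rule with an empty set $\mathcal B$ is discarded, since its conditions cannot be met. All remaining clauses are non-empty.

Our system consists of the following rules, each describing something to be forbidden. Conditions refer to $S_1$ unless stated otherwise. The rules Φ4–Φ9 are path rules.

- **Φ1.** The single clause $\{\mathrm{Van}(x,y)\}$.
- **Φ2.** The ten clauses $\{\mathrm{Dep}_Y(x,y_j)\}$, where $Y=\{x,y_1,\dots,y_{10}\}$.
- **Φ3.** For a four-vertex path $Y$ with ends $x,z$, its three Edge clauses and the clause $\{\mathrm{Dep}_Y(x,z)\}$.
- **Φ4.** A path with $4\ell$ vertices in which no segment, in either direction, has a valid word. There is one condition for each segment.
- **Φ5.** A segment whose word is strictly above a valid word.
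- **Φ6.** A path with $\ell+j$ vertices whose first $\ell$ vertices and last $\ell$ vertices both have valid words. There is a separate rule, with two conditions, for each $1\le j<2\ell$ and each choice of directions for the two segments.
- **Φ7.** One segment, or two disjoint segments, whose words in $S_1$ are valid and have type $\theta$, but whose words in $S_2$ are not above or equal to any valid words of type $\theta$. There is a separate rule, with two conditions, for each type $\theta$ of a cell or pair.
- **Φ8.** One segment, or two disjoint segments, with valid words whose cells do not form a legal family. These are two rules.
- **Φ9.** A directed path with $3\ell$ vertices, with initial segment $C$ and final segment $D$, and one condition expressing the following. Either $C$ is valid and not last, or $D$ is valid and not first; and it is not the case that both are valid and $D$ follows $C$.

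There are $O(\lambda)$ rules, each with $O(\lambda)$ positions. Give them disjoint blocks filling $\{3,\dots,t\}$. Then
$$4\ell\le t=O(\log^2 k),$$
with a constant computable from $M$. We can therefore compute $k_M$ such that $4t\le k$ for all $k\ge k_M$. Let $P=P_{M,k}$ be the pattern of this system.

### Proof of intractability

Suppose that all but finitely many steps of $M$ are loud. SAT is NP-complete for formulas with two or three variables per clause and at most three occurrences of each variable [18]. Take such a formula, with $h$ occurrences in total. Choose $n\ge k$, with $n=h+O(1)$, such that the first $n$ steps of $M$ include $h+1$ loud steps. Assign one run of Lemma 6(b) to each occurrence.

Build a graph $\Gamma$ with a vertex for each variable and each clause of the formula. For each occurrence, join its variable to its clause by a *wire* with $(2n+1)\ell$ inner vertices. Divide these into consecutive stretches of $\ell$ vertices. The even-numbered stretches, directed towards the clause, are the *records*. They carry the cells of the run in order. Finally, add $k$ isolated vertices. The graph $\Gamma$ has maximum degree at most three and girth greater than $k$.

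The domain of a clause vertex is its set of literals. All other vertices are Boolean. Define a binary instance as follows.

- An edge not incident with a clause vertex carries an equality, which forbids $(0,1)$ and $(1,0)$.
- The last edge of a wire forbids one pair: the literal of that occurrence together with the Boolean value that falsifies it.

This binary instance is solvable exactly when the formula is satisfiable. We turn it into a $k$-ary instance on the same variables.

Let $S$ be a scope. In the records wholly contained in $S$, replace each name by its rank among the distinct names of these records. This preserves types and gives each of these records a valid word. A vertex is *marked in $S$* if it is a site of such a record and its bit is $1$. Marked vertices and clause vertices are *special*, and all other vertices are *ordinary*. No two special vertices are adjacent.

For each edge of $\Gamma[S]$, choose one of its forbidden pairs and call it a *conflict of $S$*. Make the choices so that:

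- at an ordinary vertex, all conflicts use the same value;
- at a marked vertex, the two conflicts use different values.

This is possible because $\Gamma[S]$ is a forest, each component of which has at most one clause vertex. Start with the edges at that vertex, or with an arbitrary choice on one edge if there is no such vertex, and propagate outwards.

Every ordinary vertex now has a *safe* value, which lies in no conflict. Each value of a special vertex lies in at most one conflict. Let $R_S$ consist of the tuples containing no conflict of $S$.

For each equality edge $xy$, take two scopes consisting of $x$, $y$ and isolated vertices, and make opposite choices in them. Every forbidden pair is then a conflict of some scope. The resulting $k$-ary instance $H$ therefore has the same solutions as the binary instance. It has domains of size at most three and is built in polynomial time. It remains to show that $P$ does not occur in $H$.

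Fix a placement in $H$. Call a gadget *realised* if its points can be mapped to values so that no positive row contains a conflict of $S_1$, every negative row contains one, and every link is supported in $S_2$.

**Lemma 7.** *If a piece occurs at this placement, then one of its gadgets is realised.*

*Proof.* Let $\varphi^0,\varphi^1$ be the maps of the two copies of $Q$. We first show that one of them sends every negative combination outside $R_{S_1}$.

Choose $x\in\{1,2\}$, taking an ordinary vertex of $S_1$ if possible. The set $Q$ has just one point at $x$. If the two maps agree on it, the negative tuples with $Z=\{x\}$ show that $\varphi^0$ has the required property.

Otherwise, let $\alpha$ be the image of this point under $\varphi^1$. By symmetry between the copies, we may assume that $\alpha$ is safe if $x$ is ordinary. There are two cases.

- If $\alpha$ lies in no conflict, put $Z=\{x\}$.
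- Otherwise, both positions $1,2$ are special, and $\alpha$ conflicts with a value of exactly one neighbour $y$. This neighbour is ordinary, so $y\notin\{1,2\}$. Put $Z=\{x,y\}$. Every point of $Q$ at $y$ lies in a positive combination, so $\varphi^1$ sends it to the safe value of $y$.

In either case, overwriting a tuple of $R_{S_1}$ on $Z$ by images under $\varphi^1$ creates no conflict. If $\varphi^0(n)\in R_{S_1}$ for a negative combination $n$, then the negative tuple $n^0\oplus_Z n^1$ would also be sent into $R_{S_1}$. This is impossible, so $\varphi^0$ has the required property.

Now suppose that $\varphi^0$ realises none of the gadgets. It respects their positive rows and links. Hence each gadget has a negative row whose image contains no conflict. These rows form a negative combination, whose image must contain a conflict. The two points involved do not belong to the same gadget. They therefore lie together in a positive combination, a contradiction. ∎

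**Lemma 8.** *Every rule has a clause in which no gadget is realised.*

*Proof.* We start with two observations.

*(i) If $\mathrm{Dep}_Y(x,z)$ is realised, then $x,z$ are adjacent in $\Gamma$ or have a common neighbour in $Y$ that is special in $S_1$.*

Identify points with their images, and draw an arc $p\to q$ when $(\tau_p,\sigma_q)$ is a conflict. Let $A$ be the set of vertices reachable from $x$. The row $\sigma\oplus_A\tau$ contains no conflict, so $z\in A$.

At an inner vertex $q$ of a shortest directed path from $x$ to $z$, both $\sigma_q$ and $\tau_q$ lie in conflicts. They are different values, because $\tau$ contains no conflict. Thus $q$ is special. Special vertices are not adjacent, so the path has at most two edges.

*(ii) If $x,y,z$ is a path of $\Gamma$ and $y$ is marked in $S_i$, then $\mathrm{Ind}^i(x,y,z)$ is not realised.*

The rows of the gadget force $a\ne a'$ and $c\ne c'$. Since $x,z$ are Boolean, all four pairs of their values are used. One of these pairs excludes both values of $y$ in $S_i$.

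We now go through the rules. If $\mathrm{Van}(x,y)$ were realised, then $xy$ would be an edge by (i), and the gadget would use two distinct values at each end. One of its four links would be the conflict of $S_2$ on $xy$. This is clear for an equality edge, and an edge at a clause vertex has the same conflict in both scopes. This settles Φ1.

Observation (i) settles Φ2, since at most nine other vertices lie within distance two of a vertex. It also settles Φ3, by the girth of $\Gamma$.

Suppose that every clause of a path rule has a realised gadget. By (i), its paths are paths of $\Gamma$, and they lie in $S_1\cap S_2$. Say that a word on $J$ *fits* $S_i$ if it is $1$ at the marked vertices and $0$ at the ordinary vertices. Its bits at clause vertices are unrestricted.

For each condition $(J,\mathcal B,i)$, some word of $\mathcal B$ fits $S_i$. For $i=1$, let $\pi$ be the partial word prescribed by the marked and ordinary vertices. If $\pi$ had no extension in $\mathcal B$, its clause would have no realised gadget, by (i) and (ii). For $i=2$, apply (ii) to the set of marked vertices of $J$ and use downward closure.

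Next, suppose that a fitting word on a segment is above or equal to a valid word. The first and last sites of the segment are then special. A path with $\ell$ vertices cannot meet two records, two clause vertices, or a record and a clause vertex. So these two sites are the extreme sites of one record, and the segment is that record or its reverse. The prefix $11$ excludes the reverse. Thus the segment is a record, and the fitting word is its own valid word.

This gives a contradiction for each path rule.

- Φ4: at most $2\ell+1$ consecutive vertices of a path lie outside records, so a path with $4\ell$ vertices contains a whole record.
- Φ5: no valid word is strictly above another.
- Φ6: distinct records are separated by at least $\ell$ vertices.
- Φ7: records contained in both scopes have the same type in both.
- Φ8: the family of cells is legal.
- Φ9: the records on each wire form a run, with gaps of exactly $\ell$ vertices. ∎

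Select from each rule a clause given by Lemma 8. By Lemma 7, the corresponding piece does not occur at the placement. The placement was arbitrary, so $H\in\mathrm{CSP}_3(\overline P)$. This proves Proposition 1(1).

### Proof of tractability

By Lemma 1, it suffices to consider a prepared instance $I$ in which $P$ does not occur. Its domains may have any size. By Lemma 3, no rule fires in $I$.

Define a graph $G$ on the variables of $I$. Two non-dummy variables $x,y$ are adjacent if they are dependent in some scope whose other variables are all dummies. Dummies are isolated. We show first that $G$ governs all interaction between variables, and then that $M$ bounds its treewidth.

**Lemma 9.** *Let $u,v\in R_S$. Suppose that $S$ is light, or that $u$ and $v$ extend to partial solutions on $S\cup W$. Then $S$ can be ordered so that $u\oplus_A v\in R_S$ for every initial part $A$ of the order.*

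*Proof.* Take a maximal chain of sets $A$, from $\emptyset$ to $S$, with $u\oplus_A v\in R_S$. Suppose that two consecutive sets $A\subset A'$ differ by at least two variables. Let $u',v'$ be their mixtures, and place positions $1,2$ in $A'\setminus A$. By maximality, $u'\oplus_Z v'\notin R_S$ whenever $Z$ contains exactly one of these positions.

If $S$ is light, place positions $3,\dots,t$ on dummies of $S$. Otherwise, place them all within one of $A$, $A'\setminus A$ and $S\setminus A'$, which is possible since $k\ge4t$. In this second case, each of $u',v'$ agrees on these positions with $u$ or with $v$.

Take $S_1=S$, and obtain $S_2$ by padding the $t$ chosen variables. In both cases the restrictions of $u'$ and $v'$ to $\{3,\dots,t\}$ are supported in $S_2$. Lemma 3(a) gives an occurrence of $P$, a contradiction. ∎

Call a set $A$ *free* for $u,v$ if every edge of $G$ that leaves $A$, within the set of assigned variables, has an end at which $u$ and $v$ agree.

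**Lemma 10.** *Let $A$ be free for $u,v$.*

*(a) If $S$ is light and $u,v\in R_S$, then $u\oplus_A v\in R_S$.*

*(b) If $u,v$ are partial solutions on a set $U\supseteq W$, then so is $u\oplus_A v$.*

*Proof.* In case (b), fix any scope $S\subseteq U$. In both cases, take the order of Lemma 9. Move the variables of $A$ to the front by repeatedly exchanging some $x\in A$ with an immediately preceding $y\notin A$. It suffices to show that each exchange preserves the property in Lemma 9.

Suppose that an exchange fails, and let $b$ be the mixture given by the part of the order before $y$. Then $u,v$ differ at both $x$ and $y$, so $xy$ is not an edge of $G$. Moreover, $\mathrm{Edge}(x,y)$ holds in $S_1=S$ with background $b$, taking $\sigma$ from $u$ and $\tau$ from $v$.

In case (a), obtain $S_2$ by padding $x$, $y$ and $t-2$ dummies of $S$. Since $xy$ is not an edge, every pair of values of $x,y$ is supported in $S_2$. Thus Φ1 fires, a contradiction.

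In case (b), choose $t-2$ further variables of $S$ such that $b$ agrees with $u$ on all of them, or with $v$ on all of them. Pad these variables, together with $x,y$, to a light scope $S_2\subseteq U$. By (a), $R_{S_2}$ contains the restrictions of
$$u,\quad v,\quad u\oplus_A v,\quad v\oplus_A u.$$
These support the four links of $\mathrm{Van}(x,y)$ and the values of $b$ on the further variables. Again Φ1 fires. ∎

**Lemma 11.** *The ends of an edge of $G$ are dependent in every light scope containing them. The maximum degree of $G$ is at most nine.*

*Proof.* Suppose that $x,y$ are dependent in a scope $S$ whose other variables are dummies. An unsupported pair, together with supports for its two values, shows that $\mathrm{Edge}(x,y)$ holds in $S$. Since Φ1 does not fire, $x,y$ are dependent in every scope that contains them and meets $S$ in exactly $t$ variables. Applying this twice, through a bridge with $X=\{x,y\}$, gives the first claim.

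Suppose that $x$ has ten neighbours $y_j$. Take a scope whose set $Y$ of non-dummies consists of these eleven variables. By the first claim, every $\mathrm{Dep}_Y(x,y_j)$ holds in it. So Φ2 fires, with a bridge as the second scope. ∎

Call a light scope $S$ *tame* if $G[S]$ is a disjoint union of paths. For an inner vertex $y$ of one of these paths, let $\beta_S(y)=1$ if its two neighbours are dependent in $S$, and let $\beta_S(y)=0$ otherwise. The next lemma shows that the path rules have their intended meaning.

**Lemma 12.** *Let $S_1,S_2$ be tame scopes sharing exactly $t$ variables. Suppose that the paths of a path rule are placed on paths of $G$, and that the other variables of $S_1\cap S_2$ are dummies. If there are two paths, suppose that their distance in $G[S_1]$ is at least six. Then the bits $\beta_{S_1},\beta_{S_2}$ do not satisfy all the conditions of the rule.*

*Proof.* Write $S=S_1$. By Lemma 10(a), two tuples of $R_S$ that agree at a vertex can be *glued* there, replacing one by the other on one side of that vertex. We can also replace one by the other on a whole component of $G[S]$.

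Let $x',x$ be adjacent in $G[S]$. Each value of $x'$ is supported together with some set of values of $x$. These sets form a chain under inclusion. Otherwise there would be two tuples for which both crossed pairs at $x',x$ are unsupported, contrary to Lemma 9. Since every value is supported, some value of $x'$ is *universal for $x$*, meaning that it is supported together with every value of $x$.

Let $Y$ be a subpath of $G[S]$. Call $b\in R_S$ *open for $Y$* if, whenever $x'\notin Y$ is adjacent to an end $x$ of $Y$, the value $b(x')$ is universal for $x$. Any $w\in R_S$ can be made open. At each such end, glue on a tuple containing $w(x)$ and a universal value of $x'$.

If $b$ is open for $Y$, then
$$b\oplus_Y u\in R_S\qquad\text{for every }u\in R_S.\tag{1}$$
To see this, start from $u$. At an end $x$, glue on a tuple containing $u(x)$ and $b(x')$, and then glue on $b$ at $x'$. Do the same at the other end, and use $b$ on the other components.

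By (1), the rows allowed on $Y$ with an open background are exactly the restrictions of tuples of $R_S$. This has two consequences for any open background.

- $\mathrm{Dep}_Y(x,z)$ holds whenever $x,z$ are dependent in $S$. In particular, the Edge gadgets hold by Lemma 11, and $\mathrm{One}(y)$ holds if $\beta_{S_1}(y)=1$.
- $\mathrm{Zero}^i(y)$ holds if $\beta_{S_i}(y)=0$. Indeed, let $x,z$ be the neighbours of $y$. Choose an unsupported pair $(a',e)$ at $x,y$, and allowed rows $(a,e,f)$ and $(a',*,*)$. Do the same at $z,y$. The four required pairs at $x,z$ are supported in $S_i$.

It follows that two vertices at distance three in $G[S]$ are not dependent in $S$. Otherwise Φ3 would fire, with a bridge as the second scope.

It remains to arrange the requirement on links in Definition 6. Let $w$ be a partial solution on $S_1\cup S_2$, and make its restriction to $S$ open for $Y$ as above, obtaining $b$. Suppose that the path continues three steps beyond an outside neighbour $x'$ of $Y$, to a vertex $x''$. Some tuple of $R_S$ contains both $b(x')$ and $w(x'')$. Glue this tuple onto $b$ at $x'$, and then glue on $w$ at $x''$. Doing this on both sides gives an open background that agrees with $w$ at all vertices at distance at least four from $Y$.

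Two gadgets in one clause have centres at distance at least six, so their positions are at distance at least four. With the background just constructed for one of them, the positions linked by any other carry values of $w$. These are supported in $S_2$.

If the bits satisfied all the conditions, every clause would contain a gadget that holds with such a background. The rule would then fire. ∎

**Lemma 13.** *Suppose that $G$ has $h$ pairwise disjoint induced cycles, each of length greater than $4\ell$, with no edges between them. Then $M$ makes at least $h$ loud steps.*

*Proof.* Call a scope *good* if it has at most $4\ell$ non-dummy variables, all on these cycles. Good scopes are tame, and bridges between them are good. We apply Lemma 12 to good scopes. When a rule has conditions only on $S_1$, we take for $S_2$ a bridge from $S_1$ to itself, with $X$ the image of the block.

A segment on one of the cycles is a *record* if its word is valid in some good scope $S$ containing it. Let $\theta$ be its type there. Let $S'$ be another good scope containing it, and let $S''$ be a bridge whose non-dummies are the vertices of the segment.

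By Φ7, the word in $S''$ is above or equal to a valid word of type $\theta$. By Φ5, it equals that word. Repeating the argument from $S''$ to $S'$ shows that the record is valid, with the same type, in every good scope containing it.

By Φ4, each cycle contains a record. The reverse of a record is not a record. Together with Φ6, this shows that two distinct records on a cycle are disjoint and have at least $\ell$ vertices between them on each side. So Lemma 12 applies to pairs of records. The argument using Φ7 and Φ5 now shows that the type of a pair is also independent of the good scope.

We can therefore compare any two names belonging to records. Any three records lie in a common good scope, where their names are integers. Hence these comparisons form a total preorder. Number its equivalence classes in increasing order. This assigns a cell to every record and preserves the types of all cells and pairs. By Φ8, the resulting family is legal.

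By Φ9, a record that is not last is followed by a record on the same cycle. Likewise, a record that is not first follows one on the same cycle. The name $p$ strictly increases from a cell to a following cell, and there are finitely many records. Starting from any record and continuing in both directions, we thus obtain a run.

Each of the $h$ cycles therefore contains a run, and Lemma 6(a) applies. ∎

Now suppose that $M$ makes fewer than $h$ loud steps, where $h$ is a constant. We use the following theorem of Korhonen [14]. There is a function $f$ such that every graph of maximum degree at most $\Delta$ and treewidth at least $f(q,\Delta)$ has the $q\times q$ grid as an induced minor. That is, the grid can be obtained from it by deleting vertices and contracting edges.

A sufficiently large grid contains $h$ cycles as in Lemma 13. Undoing a contraction replaces an induced cycle of length at least four by a graph containing an induced cycle at least as long. It creates no edges between different cycles. Lemmas 11 and 13 therefore bound the treewidth of $G$ by a constant depending only on $M$ and $k$. We can compute $G$, and a tree decomposition of bounded width [3], in polynomial time.

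The scopes of $I$ need not lie in bags of this decomposition, so one further step is needed. It is the usual argument for acyclic joins [1]. For a scope $S$, put $U=S\cup W$ and list the set $\mathcal S_U$ of partial solutions on $U$. We claim that an assignment $w$ on $U$ belongs to $\mathcal S_U$ if, for every bag $B$, its restriction to $B\cap U$ extends to a member of $\mathcal S_U$.

Process the bags so that those already processed form a subtree. Suppose that $u\in\mathcal S_U$ agrees with $w$ on the processed bags. Let $B$ be a new bag adjacent to a processed bag $B'$, and let $v\in\mathcal S_U$ agree with $w$ on $B\cap U$. Let $A$ consist of the variables of $U$ in bags on the $B$-side of the tree edge $BB'$.

Every edge of $G[U]$ leaving $A$ has an end in $B\cap B'$, where $u$ and $v$ agree. By Lemma 10(b), $u\oplus_A v\in\mathcal S_U$. This mixture agrees with $w$ on $B$ and on the processed bags, which proves the claim by induction.

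Replace each constraint $R_S$ by the projections of $\mathcal S_{S\cup W}$ onto its intersections with the bags. Every solution of $I$ satisfies the new constraints, and the claim gives the converse. Each new constraint lies in a bag of bounded size. Dynamic programming on the tree decomposition [9, 12] therefore solves the instance in polynomial time.

This proves Proposition 1(2), and completes the proof of Theorem 1. ∎

## 6 Conclusion

Unless $\mathsf P=\mathsf{NP}$, patterns on two constraints admit no dichotomy at any sufficiently large arity, even over domains of size three. Over bounded domains, patterns on one constraint admit a dichotomy at every arity.

It remains to find the least arity at which the dichotomy fails. Our construction needs scopes long enough to hold words and uses mergeable points throughout. It therefore leaves open the cases of ternary patterns and of unmergeable $k$-ary patterns. It also leaves open Boolean domains, and one-constraint patterns over unbounded domains. For background on hybrid restrictions beyond forbidden patterns, see [13].
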